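# Almost Every Wide Echo State Network Embeds a Given Observable System

Claude

*Autonomous unpublished manuscript*

**Abstract.** An almost sure embedding theorem is proved for echo state networks driven by a fixed dynamical system through a fixed observation function. If some delay map of the system is an embedding, then so is the echo state map of almost every sufficiently wide tanh network, under the usual contraction condition and a mean square bound on the input weights and biases. The condition on the system is necessary, and neither the dynamics nor the observation has to be generic. This establishes the almost sure embedding property conjectured by Hart, Hook and Dawes, with their width $2m+1$ replaced by a larger width that depends on the system. For weakly coupled networks, $2m+1$ neurons suffice. The result follows from a separation theorem for infinite input sequences. That theorem also shows that, at any contraction rate, almost every network of width polylogarithmic in the vocabulary size is injective on the set of all infinite token sequences.

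## 1 Introduction

We study whether the state of a randomly initialized recurrent network determines the state of the system that drives it. An echo state network (ESN; Jaeger, 2001) keeps its random recurrent weights fixed and trains only a readout, so information lost by the recurrence cannot be recovered by training. The classical alternative is a window of past observations. For a generic observation of a generic system on an $m$-dimensional compact manifold, a window of length $2m+1$ is an embedding (Takens, 1981; Sauer et al., 1991). A network is harder to analyze, since each neuron depends nonlinearly on the whole past and on every other neuron.

A contractive ESN synchronizes with the driving system, and its state becomes a function of the state of the system. This function is the *echo state map*. It is continuously differentiable when the network contracts faster than the inverse dynamics expands (Hart et al., 2020; Grigoryeva et al., 2021). Hart et al. (2020, Conjecture 2.3.4) conjectured that it is then an embedding for typical weights when there are more than $2m$ neurons, and described the expected conclusion as holding almost surely. They proved that it holds with *positive* probability, by perturbing a network that implements a delay line. This is also the embedding theorem presented for ESNs in the review of Jalan et al. (2026). Grigoryeva et al. (2023) obtained embeddings for almost every *linear* reservoir, for a generic observation function and a system with finitely many periodic orbits. Hart (2025) treated reservoir maps that are generic in an infinite-dimensional function space, again with a generic observation. These results do not decide what happens when the sensor is given and only the finitely many weights of a nonlinear network are random.

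A second line of work obtains almost sure guarantees from analyticity. A nonzero analytic witness function is almost surely nonzero at a random location, which yields consistent tests with finitely many features (Chwialkowski et al., 2015; Jitkrittum et al., 2017). Independent random locations can also separate all pairs in a finite-dimensional analytic or subanalytic family (Sontag, 2002; Amir et al., 2023). Nikolaou et al. (2025) use analyticity to show that transformers separate finite prompts. Two difficulties arise for an ESN. Its inputs form an uncountable family with no analytic structure. More seriously, its neurons are not independent features: feedback could in principle make all of them fail on the same hypersurface of weights.

We overcome the second difficulty by showing that *every* wide contractive network contains many neurons that act as nearly independent analytic probes. This bounds from below the codimension of the set of weights that confuse two inputs. A witness principle for Lipschitz families then gives almost sure statements. Our main conclusion (Theorem 6) is that if any one network embeds a given system, then almost every sufficiently wide network does. Two limitations should be noted. The activation must be analytic, and we reach the conjectured width $2m+1$ only for weakly coupled networks. In general our width depends on how well the system is observed, and it can be very large.

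## 2 Witness Functions and Almost Sure Separation

We first define a function of the weights whose zeros describe failures of injectivity or immersion. We then show that these zeros have high codimension in wide networks.

### 2.1 The Witness Function of a Network

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ satisfies $0<\sigma'\le1$, and extends to a bounded holomorphic function on a strip $|\operatorname{Im}\zeta|<2\delta$.

This assumption is in force throughout. It holds for $\tanh$, $\arctan$ and the logistic function. Let $B\ge1$ bound $|\sigma|$, $|\sigma'|$ and $|\sigma''|$ on $|\operatorname{Im}\zeta|\le\delta$.

Inputs lie in a finite-dimensional real normed space $(E,|\cdot|)$. A *history* is a sequence $u=(u_0,u_1,\dots)$ with $|u_k|\le1$, where $u_k$ is the input received $k$ steps ago. A network of width $n$ has a fixed bias $b\in\mathbb R^n$ and weights $\theta=(A,W)$, where $A\in\mathbb R^{n\times n}$ and $W:E\to\mathbb R^n$ is linear. Its states satisfy
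$$z_k=Ax_{k+1}+Wu_k+b,\qquad x_k=\sigma(z_k),\qquad k\ge0. \tag{1}$$
We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the vector norms and for the operator norms they induce. If $\|A\|<1$ in either norm, (1) has a unique solution. We set $\Phi_\theta(u):=x_0$.

Fix $0<\rho<\tau<1$, and let $\|h\|_\tau:=\sum_k\tau^k|h_k|$. Consider a triple $p=(u,u',h)$ consisting of two histories and a sequence $h$ in $E$ with $\|h\|_\tau<\infty$. Let $z_k,z_k'$ be the preactivations for $u,u'$. For $\|A\|<\rho$, define
$$D_k:=\operatorname{diag}\int_0^1\sigma'\big((1-s)z_k+sz_k'\big)\,ds,\qquad v_k:=\sum_{j\ge k}D_kAD_{k+1}\cdots AD_jWh_j,$$
so that
$$v_k=D_k(Av_{k+1}+Wh_k). \tag{2}$$
The *witness function* of $p$ is $F_p(\theta):=v_0\in\mathbb R^n$. Subtracting two copies of (1) and iterating gives
$$F_{(u,u',u-u')}(\theta)=\Phi_\theta(u)-\Phi_\theta(u'). \tag{3}$$
When $u=u'$, the witness is the linearized response to the input variation $h$.

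**Definition 1 (Visible sequences).** Let $\Lambda\ge1$. A sequence $h$ with $0<\|h\|_\tau<\infty$ is *$\Lambda$-visible* if $\max_{k\le\Lambda}|h_k|\ge e^{-\Lambda}\|h\|_\tau$.

Visibility is invariant under scaling, so it allows two histories to be arbitrarily close.

**Proposition 2 (The witness is analytic).** *Let $\theta_0=(A_0,W_0)$ be real, with $\|A_0\|<\rho$ in one of the two norms. There is a complex neighborhood of $\theta_0$, independent of $p$, to which $z_k$ and $F_p$ extend holomorphically. On this neighborhood $\|\operatorname{Im}z_k\|\le\delta$, $\|D_k\|\le2$, $\|D_k\|\|A\|\le\rho$, and (3) holds.*

*Proof.* Choose $0<\eta\le\min(\delta,1/B)$ with $(1+B\eta)\|A_0\|<\rho$. On the strip $|\operatorname{Im}\zeta|\le\eta$ we have $|\sigma'|\le1+B\eta$, hence $|\operatorname{Im}\sigma(\zeta)|\le(1+B\eta)|\operatorname{Im}\zeta|$. Start (1) at index $N$ from a real $z_N$. If $\|\operatorname{Im}z_{k+1}\|\le\eta$, then
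$$\|\operatorname{Im}z_k\|\le\rho\eta+O(\|\theta-\theta_0\|)\le\eta$$
for $\theta$ near $\theta_0$. On the strip, the recursion is a $\rho$-contraction with bounded states. It therefore converges uniformly as $N\to\infty$, and so does the series defining $F_p$. ∎

The next result turns a bound on the codimension of each zero set into a statement about a whole family. Let $\mathcal H^c$ denote $c$-dimensional Hausdorff measure.

**Proposition 3 (A witness principle for Lipschitz families).** *Let $\Theta\subset\mathbb R^d$ be open, let $c\ge1$ be an integer, and let $P$ be a metric space with $\mathcal H^c(P)=0$. Let $F_p:\Theta\to\mathbb R^n$ for $p\in P$. Assume that*

1. *Each point of $\Theta$ has a complex neighborhood on which the $F_p$ are holomorphic, uniformly bounded, and uniformly Lipschitz in $p$.*
2. *Whenever $F_p(\theta_0)=0$ with $\theta_0\in\Theta$, there is an affine map $\vartheta:\mathbb C^c\to\mathbb C^d$ such that $\vartheta(0)=\theta_0$ and $0$ is an isolated zero of $F_p\circ\vartheta$.*

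*Then almost every $\theta\in\Theta$ satisfies $F_p(\theta)\ne0$ for all $p\in P$.*

The proof is in Appendix A. The zeros may have any multiplicity, and no smoothness in $p$ beyond the Lipschitz condition is needed.

### 2.2 Isolated Zeros and the Separation Theorem

Our main technical result verifies the second assumption of Proposition 3 at every choice of weights.

**Theorem 4 (Zeros of the witness have high codimension).** *There is a constant $C_*=C_*(\sigma,\rho,\tau,R,\Lambda)$ with the following property. Let $c\ge1$ be an integer, and consider one of three regimes.*

- **(S) Spectral norm.** *$n\ge C_*c^{C_*}$, $\|b\|_2\le R\sqrt n$, and $\Theta=\{\|A\|_2<\rho,\ \|W\|_2<R\sqrt n\}$.*
- **(R) Row sums.** *$n\ge C_*c$, $\|b\|_\infty\le R$, and $\Theta=\{\|A\|_\infty<\rho,\ \|W\|_\infty<R\}$.*
- **(W) Weak coupling.** *$n\ge c$, with $b$ and $\Theta$ as in (R) and the further restriction $\sum_{j\ne i}|A_{ij}|<1/C_*$ for all $i$.*

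*Let $\theta_0\in\Theta$, and let $p=(u,u',h)$ with $h$ $\Lambda$-visible. Then there is an affine map $\vartheta$ on $\mathbb C^c$ with $\vartheta(0)=\theta_0$ such that $F_p\circ\vartheta$ has finitely many zeros in a neighborhood of $0$.*

We give the proof in Appendix B. Each neuron receives one complex parameter, which gradually disconnects its output and gives it a small self-loop. A disconnected neuron detects $h$. By analytic continuation, the neuron also detects $h$ on a small circle of parameters around the original network. We then find $c$ neurons whose parameters barely affect one another.

**Theorem 5 (Almost sure separation).** *Let $P$ be a set of pairs $(u,u')$ of histories such that $u-u'$ is always $\Lambda$-visible. Assume that $\mathcal H^c(P)=0$ for the product metric induced by $\|\cdot\|_\tau$. In each regime of Theorem 4, almost every $\theta\in\Theta$ satisfies $\Phi_\theta(u)\ne\Phi_\theta(u')$ for all $(u,u')\in P$.*

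*Proof.* On the neighborhood given by Proposition 2, identity (3) implies $\|\Phi_\theta(u)-\Phi_\theta(\tilde u)\|\le2\|W\|\|u-\tilde u\|_\tau$ for all histories $u,\tilde u$. Thus the family $\Phi_\theta(u)-\Phi_\theta(u')$ satisfies the first assumption of Proposition 3. Theorem 4 gives the second. ∎

Regime (S) allows dense recurrent matrices with any norm below one, and input weights and biases whose entries have order one. It is therefore not restricted to nearly linear networks. The conclusion has probability one under every initialization with a density on $\Theta$. The constant $C_*$ does not depend on $\dim E$. We do not know whether its dependence on $\Lambda$ is necessary.

## 3 Applications

We apply these results to inputs generated by a smooth system (Section 3.1) and to arbitrary token sequences (Section 3.2).

### 3.1 Smooth Dynamical Systems

Let $M$ be a compact Riemannian manifold of dimension $m$, let $\phi$ be a $C^2$ diffeomorphism of $M$, and let $\omega\in C^2(M,E)$. After rescaling the norm of $E$, we may assume $|\omega|\le1$. Put $\psi:=\phi^{-1}$ and $L:=\max(1,\sup\|D\psi\|)$. The history of $y\in M$ is $u(y):=(\omega(\psi^ky))_{k\ge0}$, and the echo state map is $f_\theta(y):=\Phi_\theta(u(y))$.

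We call $(\phi,\omega)$ *observable* if $y\mapsto(\omega(\psi^ky))_{k\le K}$ is a $C^1$ embedding for some finite $K$.

**Theorem 6 (Almost sure embedding).** *Fix $0<\rho<1/L$ and $R>0$. The following are equivalent.*

1. *The pair $(\phi,\omega)$ is observable.*
2. *For some network of some width, with $\|A\|_2<1/L$, the map $f_\theta$ is a $C^1$ embedding.*
3. *There is $n_0$ such that, for every $n\ge n_0$ and every $b$ with $\|b\|_2\le R\sqrt n$, the map $f_\theta$ is a $C^1$ embedding for almost every $(A,W)$ with $\|A\|_2<\rho$ and $\|W\|_2<R\sqrt n$.*

*Suppose that these hold and that $\rho L^2<1$. Then there is $\gamma>0$ such that, for every $n\ge2m+1$ and every $b$ with $\|b\|_\infty\le R$, the map $f_\theta$ is a $C^1$ embedding for almost every $(A,W)$ with $\|A\|_\infty<\rho$, $\|W\|_\infty<R$ and $\max_i\sum_{j\ne i}|A_{ij}|<\gamma$.*

The proof is in Appendix C. The threshold $1/L$ is the one in the conjecture of Hart et al. (2020). Their positive probability theorem (Theorem 2.3.7) concerns pairs $(\phi,\omega)$ that are observable by Takens' theorem. For each such pair and large $n$, Theorem 6 gives probability one. It also covers observable systems with continua of periodic points. Whenever $f_\theta$ is an embedding, the readout $\omega\circ\phi\circ f_\theta^{-1}$ predicts the next observation exactly.

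### 3.2 Token Sequences

Let $E=\mathbb R^q$ with the $\ell^1$ norm, and identify the $q$ tokens with the standard basis vectors. The columns of $W$ are then the token embeddings, and $\|W\|$ is the largest norm of a column.

**Corollary 7 (The state determines the infinite past).** *For every $\rho<1$ and $R>0$ there is $C=C(\sigma,\rho,R)$ such that the following holds. Let $b,\Theta$ be as in (S) with $n\ge C(1+\log q)^C$, or as in (R) with $n\ge C(1+\log q)$. Then for almost every $\theta\in\Theta$, the map $\Phi_\theta$ is injective on the set of all infinite token histories.*

*Proof.* Take $\tau=(1+\rho)/2$, and let $P$ consist of the pairs with $u_0\ne u_0'$. For these pairs $|u_0-u_0'|=2$ and $\|u-u'\|_\tau\le2/(1-\tau)$, so $\Lambda$ depends only on $\rho$. For each $k$, the set $P$ is covered by $q^{2k}$ sets of diameter $O(\tau^k)$. Theorem 5 therefore applies with $c=\lfloor2\log q/\log(1/\tau)\rfloor+1$.

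Almost every $A$ is invertible. In that case $x_k=x_k'$ and $u_k=u_k'$ imply $x_{k+1}=x'_{k+1}$. A collision between distinct histories thus gives a collision in $P$, by shifting to their first disagreement. ∎

The token histories form a compact space. Consequently, every continuous function of the infinite past is exactly a continuous function of the state of one finite random network. Perturbing only $W$ would correspond to the transversality method for self-affine sets, which requires contraction ratios below $1/2$ (Falconer, 1988; Solomyak, 1998). Corollary 7 has no such restriction. In regime (R), its dependence on $q$ is optimal.

**Proposition 8 (Logarithmic width is necessary).** *There is $J=J(\sigma,\rho,R)$ such that, if $b=0$ and $q\ge2J^n$, injectivity on token histories fails on a nonempty open set of weights satisfying the norm bounds of both (S) and (R).*

*Proof.* Put $\lambda=\rho/2$, and let $x^*$ solve $\sigma(\lambda x^*)=x^*$. Choose a closed interval $U\subset\sigma(\mathbb R)$ around $x^*$ on which $|\sigma^{-1}(x)-\lambda x^*|<R$. The open sets $\sigma(\lambda\operatorname{int}U+w)$ with $|w|<R$ cover $U$. Take a finite subcover, indexed by $w_1,\dots,w_J$.

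Let $A=\lambda I$. Let the columns of $W$ list every vector of $\{w_1,\dots,w_J\}^n$ twice, with any remaining columns zero. For each $x\in U^n$, at least two tokens $e$ satisfy $A^{-1}(\sigma^{-1}(x)-We)\in\operatorname{int}U^n$. By compactness, this persists for nearby weights. Iterating backwards produces two histories with different $u_0$ and the same state $x$. ∎

---

# Supplementary Material

## A Proof of Proposition 3

We use Jacobian extensions, in the manner of Boardman (1967), to replace a multiple zero by a regular one. Let $\mathcal R$ be the ring of functions on $P\times\Theta$ generated by the components of $F$ and all their partial derivatives in $\theta$. This ring is countable and closed under differentiation in $\theta$. By Cauchy's estimates, its members are locally Lipschitz on $P\times\Theta$.

**Every zero is a regular zero of $c$ members of $\mathcal R$.** Suppose that $F_{p_0}(\theta_0)=0$. Among the members of $\mathcal R$ that vanish at $(p_0,\theta_0)$, choose $g_1,\dots,g_r$ with linearly independent $\theta$-gradients at that point, with $r\ge0$ maximal. Reorder the coordinates so that $\partial(g_1,\dots,g_r)/\partial(\theta_1,\dots,\theta_r)$ is invertible there. Near $\theta_0$, the equations $g_i(p_0,\cdot)=0$ define a complex manifold $S$ of codimension $r$. For $j>r$, set
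$$\mathcal L_jG:=\det\frac{\partial(g_1,\dots,g_r,G)}{\partial(\theta_1,\dots,\theta_r,\theta_j)}.$$
At $p=p_0$, these vector fields are tangent to $S$ and span its tangent space at $\theta_0$. They also map $\mathcal R$ into itself.

If $G\in\mathcal R$ vanishes at $(p_0,\theta_0)$, then so does $\mathcal L_jG$, by the maximality of $r$. By induction, all iterated derivatives of $F_{p_0}$ along $S$ vanish at $\theta_0$. Hence $F_{p_0}=0$ on $S$ near $\theta_0$.

If $r<c$, Lemma 13 shows that $0$ is not an isolated solution of the $r$ equations $g_i(p_0,\vartheta(t))=0$. It is then not an isolated zero of $F_{p_0}\circ\vartheta$, contrary to assumption. Thus $r\ge c$.

**Regular zeros project to a null set.** Fix $g\in\mathcal R^c$ and a splitting of the coordinates $\theta=(\theta',\theta'')\in\mathbb R^c\times\mathbb R^{d-c}$. Consider a zero of $g$ at which $\partial g/\partial\theta'$ is invertible. This derivative is jointly continuous, and $g$ is locally Lipschitz. Therefore any two zeros $(p,\theta)$ and $(\tilde p,\tilde\theta)$ in a small neighborhood satisfy
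$$|\theta'-\tilde\theta'|\le C\big(\operatorname{dist}(p,\tilde p)+|\theta''-\tilde\theta''|\big).$$
The corresponding values of $\theta$ form a Lipschitz image of a subset of $P\times Q$, where $Q\subset\mathbb R^{d-c}$ is a cube.

Cover $P$ by sets of diameter at most $\delta_i>0$, with $\sum_i\delta_i^c$ arbitrarily small. For each $i$, cover $Q$ by $O(\delta_i^{c-d})$ cubes of side $\delta_i$. This shows that $\mathcal H^d(P\times Q)=0$, so the image is Lebesgue null.

Since $\mathcal H^c(P)=0$, the space $P$ is separable, and countably many neighborhoods suffice. There are also only countably many choices of $g$ and of the splitting. ∎

## B Proof of Theorem 4

**Overview of the proof.** We introduce one complex parameter $t_i$ for each neuron, and let $f_i$ be the $i$th coordinate of the witness when only $t_i$ varies. For at least half of the neurons, $|f_i(1)|$ is bounded below and $|f_i|$ is bounded above near $[0,1]$. Lemma 9 then bounds $|f_i|$ from below on a small circle around zero. Finally, we select $c$ neurons whose interaction is smaller than this lower bound, so that the witness has no zero on the boundary of a polydisc.

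### B.1 Notations

Write $\theta_0=(A,W)$, and scale $h$ so that $\|h\|_\tau=1$. The norm $\|\cdot\|$ is $\|\cdot\|_2$ in regime (S) and $\|\cdot\|_\infty$ otherwise. The entrywise product is $\circ$, and $\|\cdot\|_F$ is the Frobenius norm. All constants depend only on $(\sigma,\rho,\tau,R,\Lambda)$, and $C$ may change from line to line.

Fix $\rho_1\in(\rho,\tau)$ and put $H_k:=\sum_{j\ge k}\rho_1^{j-k}|h_j|$. Then $|h_k|+H_{k+1}\le CH_k$, and
$$\sum_k\rho_1^kH_k=\sum_j(j+1)\rho_1^j|h_j|\le C. \tag{4}$$

A small constant $\varepsilon\in(0,1)$ is chosen below. Let $a\in\mathbb C^n$ satisfy $\|a\|_\infty\le\varepsilon$, and let $\ell=(\ell_1,\dots,\ell_n)$ consist of real linear functionals on $E$ of norm at most one. For $t\in\mathbb C^n$, define
$$A(t):=A-A\operatorname{diag}(t)+\operatorname{diag}(t\circ a),\qquad W(t)y:=Wy+t\circ\ell(y).$$
We write $z_k(t)$, $D_k(t)$, $v_k(t)$ and $F(t)=v_0(t)$ for the quantities of this network, and omit the argument when $t=0$. Set $f_i(s):=F_i(se_i)$ and
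$$\mathcal D:=\{t:\|t\|<2,\ \operatorname{dist}(t,[0,1]^n)<\varepsilon\}.$$
Let $\mathcal S$ and $\mathcal S'$ be the open neighborhoods of $[0,1]$ in $\mathbb C$ of radii $\varepsilon$ and $\varepsilon/2$.

### B.2 Proof

#### B.2.1 Extending the witness to $\mathcal D$

Choose $0<\eta\le\min(\delta,1/B)$ with $(1+B\eta)\rho<\rho_1$. For $t\in\mathcal D$, take $\bar t\in[0,1]^n$ with $\|t-\bar t\|<\varepsilon$. Then $\|A(t)\|\le\rho+3\varepsilon$. Moreover, whenever $\|x\|_\infty\le B$,
$$A(t)x+W(t)u_k=A(I-\operatorname{diag}\bar t)x+W(\bar t)u_k+O(\varepsilon)$$
in norm. The matrices on the right are real, and the first has norm at most $\rho$. As in Proposition 2, $\|\operatorname{Im}z_{k+1}\|\le\eta$ implies $\|\operatorname{Im}z_k\|\le\rho_1\eta+C\varepsilon$.

Fix $\varepsilon$ so that this is at most $\eta$ and $(1+B\eta)(\rho+3\varepsilon)\le\rho_1$. Consider the *truncated trajectory*, which uses the original weights at indices $k\ge N$ and the new weights at indices $k<N$. It stays in the strip, where the recursion contracts by $\rho_1$. It therefore converges uniformly as $N\to\infty$, and the limit is holomorphic in $(t,a)$. On $\mathcal D$ we obtain
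$$\|D_k(t)\|\le2,\qquad\|D_k(t)\|\|A(t)\|\le\rho_1,\qquad\|v_k(t)\|\le2(\|W\|+2)H_k. \tag{5}$$
The change of weights contributes at most $C\|t\|$ at each step. Contraction thus also gives
$$\|z_k(t)-z_k\|\le C. \tag{6}$$
The same statements hold for the history $u'$.

#### B.2.2 Bounding $|f_i(1)|$ from below

In regime (S), $\|z_k\|_2$ and $\|z_k'\|_2$ are at most $(B+2R)\sqrt n$. By Markov's inequality, at least $3n/4$ neurons $i$ satisfy
$$|z_{k,i}|+|z'_{k,i}|\le C\qquad\text{for all }k\le\Lambda. \tag{7}$$
In the other regimes, every neuron satisfies (7). Fix such an $i$.

At $t=e_i$, the $i$th column of $A(t)$ is $a_ie_i$. The other neurons therefore do not depend on $a_i$ or $\ell_i$, as in the cavity method (Mézard et al., 1987). Equation (2) reads
$$v_{k,i}(e_i)=D_k(e_i)_{ii}\big(a_iv_{k+1,i}(e_i)+\beta_k\big),\qquad\beta_k=\pi_k+\ell_i(h_k),$$
where $\pi_k$ is independent of $a_i$ and $\ell_i$.

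By visibility, $|h_{k_0}|\ge e^{-\Lambda}$ for some $k_0\le\Lambda$. Let $\ell_i$ be a norming functional for $h_{k_0}$, with its sign chosen so that $|\beta_{k_0}|\ge e^{-\Lambda}$. Iterating the recursion gives
$$f_i(1)=\sum_{k\ge0}a_i^k\,\Gamma_k(a_i)\,\beta_k,\qquad\Gamma_k:=\prod_{j=0}^kD_j(e_i)_{ii}.$$
We have $|\Gamma_k|\le2^{k+1}$ for $|a_i|\le\varepsilon$. At $a_i=0$ the network is real, so (6), (7) and $\sigma'>0$ give $\Gamma_k(0)\ge1/C$ for $k\le\Lambda$.

Let $T:=\max_{|a_i|=\varepsilon}|f_i(1)|$. Subtract the terms of the series with index $j<k$, and apply Cauchy's estimate to the coefficient of $a_i^k$. This yields
$$\varepsilon^k\Gamma_k(0)|\beta_k|\le T+\sum_{j<k}2^{j+1}\varepsilon^j|\beta_j|.$$
By induction, $|\beta_k|\le CT$ for all $k\le\Lambda$. Taking $k=k_0$, we can choose $a_i$ so that
$$|f_i(1)|\ge1/C. \tag{8}$$
The function $f_i$ depends on $(a,\ell)$ only through $(a_i,\ell_i)$, so these choices can be made simultaneously. Set $a_i=0$ and $\ell_i=0$ for the remaining neurons. From now on, $a$ and $\ell$ are fixed.

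#### B.2.3 Bounding $\sup_{\mathcal S'}|f_i|$

In regimes (R) and (W), (5) gives $\|F(t)\|_\infty\le C$ on $\mathcal D$. In regime (S), it gives only $|f_i|\le C\sqrt n$. We improve this for most $i$.

**The effect of one neuron on the trajectory.** Fix $s\in\mathcal S$, and let $Y_k$ be the matrix whose $j$th column is $z_k(se_j)-z_k$. We claim that
$$\|Y_k\|_2\le C. \tag{9}$$
Let $Y_k^N$ be the corresponding matrix for the truncated trajectories. Thus $Y_k^N=0$ for $k\ge N$, and $Y_k^N\to Y_k$. Put
$$y_r:=\max_{r'\le r}\sup_k\|Y_k^{k+r'}\|_2,$$
so that $y_0=0$. Fix $N$ and write $\Delta_k:=Y_k^{N+1}-Y_k^N$.

The matrix $\Delta_N$ equals $-sA\operatorname{diag}(x_{N+1})$ plus a bounded diagonal matrix. Hence $\|\Delta_N\|_2\le C$. By contraction, every column of $\Delta_k$ has norm at most $C\rho_1^{N-k}$ for $k\le N$.

For $k<N$, let $\Xi$ be the matrix of differences of the states at index $k+1$ between the two truncations. Then
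$$\Delta_k=A\Xi+s(\operatorname{diag}a-A)\operatorname{diag}(\Xi_{11},\dots,\Xi_{nn}),$$
$$\Xi=\operatorname{diag}\big(\sigma'(z_{k+1})\big)\Delta_{k+1}+Q\circ\Delta_{k+1},$$
where, by the bound on $\sigma''$, we have $|Q|\le B(|Y_{k+1}^{N+1}|+|Y_{k+1}^N|)$ entrywise. The rows of $Q$ have norm at most $2By_{N-k}$. Lemma 10 and the bound on the columns now give
$$\|\Delta_k\|_2\le\rho\|\Delta_{k+1}\|_2+C\rho_1^{N-k}(1+y_{N-k}).$$
With $r=N-k$, iteration yields $\|\Delta_k\|_2\le C(r+1)\rho_1^r(1+y_r)$. Consequently,
$$1+y_{r+1}\le\big(1+C(r+1)\rho_1^r\big)(1+y_r).$$
The product of these factors converges, which proves (9). The matrix $Y_k'$ defined from $u'$ satisfies the same bound.

**The effect of one neuron on the witness.** Put $\xi_k:=Av_{k+1}+Wh_k$, so that $\|\xi_k\|_2\le C\sqrt nH_k$. For $t=se_j$, equation (2) gives
$$\begin{aligned}
v_k(t)-v_k={}&D_k(t)A(t)\big(v_{k+1}(t)-v_{k+1}\big)\\
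&+D_k(t)\big[(A(t)-A)v_{k+1}+(W(t)-W)h_k\big]+(D_k(t)-D_k)\xi_k.
\end{aligned}$$
The second term has norm at most $C(|v_{k+1,j}|+|h_k|)$. For the third, (9) bounds the rows of $Y_k$ and $Y_k'$, so
$$\sum_j\|(D_k(se_j)-D_k)\xi_k\|_2^2\le C\sum_l|\xi_{k,l}|^2\sum_j\big(|Y_{k,lj}|^2+|Y'_{k,lj}|^2\big)\le C\|\xi_k\|_2^2.$$
Thus $d_k:=(\sum_j\|v_k(se_j)-v_k\|_2^2)^{1/2}$ satisfies $d_k\le\rho_1d_{k+1}+C\sqrt nH_k$. By (4) and (5), $\rho_1^kd_k\to0$, and hence $d_0\le C\sqrt n$. It follows that
$$\sum_i|f_i(s)|^2\le2\|F(0)\|_2^2+2d_0^2\le Cn\qquad(s\in\mathcal S).$$
Integrating over $\mathcal S$ and using the mean value inequality gives $\sum_i\sup_{\mathcal S'}|f_i|^2\le Cn$. At least $3n/4$ neurons therefore satisfy
$$\sup_{\mathcal S'}|f_i|\le C. \tag{10}$$

Call a neuron *good* if it satisfies (8) and (10). At least $n/2$ neurons are good in regime (S), and all neurons are good in the other regimes.

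#### B.2.4 Bounding the Taylor coefficients of $F$

This step concerns regime (S). Write $F(t)=\sum_{r\ge0}V^{(r)}t^{\otimes r}$, where $V^{(r)}\in\mathbb C^{n\times n^r}$ is symmetric in its $r$ column indices. We show that, for some constant $\varepsilon_1\in(0,\varepsilon)$,
$$\|V^{(r)}\|_F\le C\sqrt n\,\varepsilon_1^{-r}\qquad\text{for all }r. \tag{11}$$

Consider series $X=(X^{(r)})_{r\ge0}$ with $X^{(r)}\in\mathbb C^{n\times n^r}$, not necessarily symmetric. Define their product row by row:
$$(X\bullet X')^{(r)}_l:=\sum_{j=0}^rX_l^{(j)}\otimes X_l'^{(r-j)}.$$
Evaluation at $t$ turns $\bullet$ into the entrywise product of vectors. Set
$$|X|_{\rm op}:=\|X^{(0)}\|_\infty+\sum_{r\ge1}\varepsilon_1^r\|X^{(r)}\|_2,\qquad|X|_F:=\sum_{r\ge0}\varepsilon_1^r\|X^{(r)}\|_F.$$
A row-wise tensor product is a submatrix of a Kronecker product, and the norm of a row is at most the operator norm. Hence
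$$|X\bullet X'|_{\rm op}\le|X|_{\rm op}|X'|_{\rm op},\qquad|X\bullet X'|_F\le|X|_{\rm op}|X'|_F.$$
We also have $|AX|_F\le\rho|X|_F$, and $|AX|_{\rm op}\le\rho|X|_{\rm op}$ when $X^{(0)}=0$. The series $t$ itself has $|t|_{\rm op}=\varepsilon_1$.

Work with the trajectory truncated at $N$, and expand $z_k(t)=z_k+Z_k$, where $Z_N=0$. For $|Z_k|_{\rm op}\le\delta/2$, the Taylor series of $\sigma$ shows that $X_k:=\sigma(z_k+Z_k)-x_k$ has no constant term and satisfies $|X_k|_{\rm op}\le|Z_k|_{\rm op}+C|Z_k|_{\rm op}^2$. The recursion is
$$Z_k=AX_{k+1}-A\big(t\bullet(x_{k+1}+X_{k+1})\big)+t\bullet\big(a\bullet(x_{k+1}+X_{k+1})+\ell(u_k)\big).$$
Therefore
$$|Z_k|_{\rm op}\le\rho|Z_{k+1}|_{\rm op}+C|Z_{k+1}|_{\rm op}^2+C\varepsilon_1.$$
For small $\varepsilon_1$, induction gives $|Z_k|_{\rm op}\le C\varepsilon_1$, with $C$ independent of $\varepsilon_1$ and $N$. The same holds for $u'$.

The Taylor series of $\sigma'$ now shows that the diagonal of $D_k(t)$ has $|\cdot|_{\rm op}$ at most $1+C\varepsilon_1$. Run (2) from $v_N=0$. As series in $t$,
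$$|v_k|_F\le(1+C\varepsilon_1)(\rho+2\varepsilon_1)|v_{k+1}|_F+C\sqrt n\,|h_k|.$$
Fix $\varepsilon_1$ so that the first coefficient is at most $\rho_1$. Then $|v_0|_F\le C\sqrt n$.

Symmetrizing the column indices does not increase Frobenius norms, so (11) holds for each truncated witness. These witnesses converge uniformly to $F$ on $\mathcal D$, by (5) and dominated convergence. Their Taylor coefficients converge as well, which proves (11).

#### B.2.5 Bounding the interaction and concluding

For a set $I$ of neurons, an index $i\in I$ and a radius $\kappa$, define
$$\mathcal E_i(I,\kappa):=\sup\{|F_i(t)-f_i(t_i)|:\operatorname{supp}t\subset I,\ \|t\|_\infty\le\kappa\}.$$
Lemma 9 gives constants $\kappa_0,\nu,C_1$ with the following property. For each good $i$ and each $\kappa\le\kappa_0$, there is $\kappa_i\in(0,\kappa]$ such that $|f_i|\ge\kappa^\nu/C_1$ on the circle of radius $\kappa_i$.

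It suffices to find $\kappa\le\kappa_0$ and a set $I$ of $c$ good neurons, with the corresponding closed polydisc contained in $\mathcal D$, such that
$$\max_{i\in I}\mathcal E_i(I,\kappa)<\kappa^\nu/C_1. \tag{12}$$
Indeed, at every boundary point of $\prod_{i\in I}\{|t_i|<\kappa_i\}$, some $i$ has $|t_i|=\kappa_i$, and then $F_i(t)\ne0$. The zeros of $F$ in this polydisc form a compact analytic set, which is finite by Lemma 12. The theorem follows with $\vartheta(t)=(A(t),W(t))$ for $t\in\mathbb C^I$.

**Regime (S).** Take $\kappa=\min(\kappa_0,\varepsilon_1/2)/\sqrt c$, so that $\|t\|_2\le\varepsilon_1/2$ on the polydisc. By the Cauchy–Schwarz inequality,
$$\max_{i\in I}\mathcal E_i(I,\kappa)\le\sum_{r\ge1}(\varepsilon_1/2)^rT_r,\qquad T_r^2:=\sum_{i\in I}\ \sum_{\mathbf j\in I^r\setminus\{(i,\dots,i)\}}|V^{(r)}_{i,\mathbf j}|^2.$$
Draw $I$ uniformly among the sets of $c$ good neurons. Every pair $(i,\mathbf j)$ in this sum involves at least two distinct neurons, so it is included with probability at most $(2c/n)^2$. By (11), $\mathbb E\,T_r\le Cc\,\varepsilon_1^{-r}/\sqrt n$. Some choice of $I$ therefore has $\max_i\mathcal E_i(I,\kappa)\le Cc/\sqrt n$. This gives (12) when $n\ge Cc^{\nu+2}$.

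**Regime (R).** Take $\kappa=\min(\kappa_0,\varepsilon/4)$. Fix $i$ and a partition $I_1,\dots,I_J$ of the other neurons. For each $s$ with $|s|=\varepsilon/2$, apply Lemma 11 to $F_i(se_i+\cdot)$ on the polydisc of radius $\varepsilon/2$. Cauchy's formula in $s$ then gives
$$\sum_{j=1}^J\mathcal E_i(I_j\cup\{i\},\kappa)\le2\sup_{\mathcal D}|F_i|\le C.$$
Color all neurons independently and uniformly with $J$ colors. Conditionally on the other colors, the expected interaction of $i$ with its own color class is at most $C/J$. For a sufficiently large constant $J$, this interaction is below $\kappa^\nu/C_1$ with probability at least $1/2$.

Some coloring thus has at least $n/2$ such neurons, and at least $n/(2J)$ of them share a color. Since $\mathcal E_i$ is monotone in $I$, any $c$ of these satisfy (12). Hence $n\ge2Jc$ suffices.

**Regime (W).** Take $\kappa$ as in (R), and put $\gamma=\max_i\sum_{j\ne i}|A_{ij}|$. The entry $A(t)_{ii}$ and the $i$th row of $W(t)$ depend only on $t_i$. At $t$ and at $t_ie_i$, neuron $i$ therefore obeys the same contractive scalar recursion, up to forcing terms of size $C\gamma$. Its preactivations differ by at most $C\gamma$, and so do the entries $(D_k)_{ii}$. By (2) and (5),
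$$|v_{k,i}(t)-v_{k,i}(t_ie_i)|\le\rho_1|v_{k+1,i}(t)-v_{k+1,i}(t_ie_i)|+C\gamma H_k.$$
By (4), $\mathcal E_i(I,\kappa)\le C\gamma$ for every $I$. Any $c$ neurons satisfy (12) once $\gamma$ is below a constant.

Taking $C_*$ large enough for all three regimes completes the proof. ∎

## C Proof of Theorem 6

For a unit tangent vector $\xi$ at $y\in M$, put $h_k(y,\xi):=d(\omega\circ\psi^k)(y)\xi$, so that $|h_k|\le CL^k$. Let $G_k(y):=D_0AD_1\cdots AD_kW$, evaluated at $u=u'=u(y)$. Suppose that $\|A\|L<1$. Differentiating the finite-horizon versions of (1) gives sums whose $k$th terms converge uniformly and are dominated by $C(\|A\|L)^k$. Hence $f_\theta$ is $C^1$, and
$$Df_\theta(y)\xi=\sum_kG_k(y)h_k(y,\xi)=F_{(u(y),u(y),h(y,\xi))}(\theta). \tag{13}$$

**Statement 1 implies statement 3.** Choose $\tau\in(\rho,1/L)$, and choose $\alpha\in(0,1]$ with $\rho L^{1+\alpha}<1$. Let $c$ be the smallest integer exceeding both $2m$ and $(2m-1)/\alpha$.

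A $C^1$ embedding of a compact manifold is bi-Lipschitz. Observability and $\tau L<1$ therefore give
$$\|u(y)-u(y')\|_\tau\le C\operatorname{dist}(y,y')\le C'\max_{k\le K}|u_k(y)-u_k(y')|.$$
Likewise, $\|h(y,\xi)\|_\tau\le C\le C'\max_{k\le K}|h_k(y,\xi)|$. All the differences with $y\ne y'$, and all the sequences $h(y,\xi)$, are thus $\Lambda$-visible for one $\Lambda$ that is independent of the network. Take $n_0=C_*c^{C_*}$.

*Injectivity.* The pairs $(u(y),u(y'))$ with $y\ne y'$ lie in a Lipschitz image of $M\times M$. Since $c>2m$, they form an $\mathcal H^c$-null set. By Theorem 5, $f_\theta$ is injective for almost every $\theta$.

*Immersion.* We check the first assumption of Proposition 3 for the family (13). In this paragraph, constants may depend on the network. On the complex neighborhood of Proposition 2, we have $\|G_k\|\le C\rho^k$. The map $y\mapsto z_0(y)$ is Lipschitz there, because $\rho L<1$. Since $z_j=z_0\circ\psi^j$, it follows that
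$$\operatorname{Lip}(G_k)\le C(k+1)(\rho L)^k.$$
Let $N_k$ be the supremum norm of the covariant Hessian of $\omega\circ\psi^k$. The chain rule gives $N_{k+1}\le L^2N_k+CL^k$. Hence $\operatorname{Lip}(h_k)\le C(k+1)L^{2k}$ on the unit tangent bundle.

The $k$th term of (13) thus has supremum norm at most $C(\rho L)^k$ and Lipschitz constant at most $C(k+1)(\rho L^2)^k$. By interpolation, its $\alpha$-Hölder constant is at most $C(k+1)(\rho L^{1+\alpha})^k$, which is summable.

Let $P$ be the unit tangent bundle with the metric $\operatorname{dist}^\alpha$. The family (13) is bounded and Lipschitz on $P$, and $\mathcal H^c(P)=0$ because $c\alpha>2m-1$. By Theorem 4 and Proposition 3, $f_\theta$ is an immersion for almost every $\theta$. An injective immersion of a compact manifold is an embedding.

**Statement 3 implies statement 2.** This is immediate.

**Statement 2 implies statement 1.** By (13), the sequence $h(y,\xi)$ is nonzero for every unit tangent vector. By compactness, some finite delay map is an immersion. It therefore separates all distinct pairs in an open neighborhood of the diagonal of $M\times M$. Since $f_\theta$ is injective, every pair outside this neighborhood is separated by some $\omega\circ\psi^k$. These pairs form a compact set, so finitely many $k$ suffice. A sufficiently long delay map is thus an injective immersion.

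**Weak coupling.** If $\rho L^2<1$, take $\alpha=1$, so that $c=2m+1$. Apply the injectivity and immersion arguments above in regime (W), with $\gamma=1/C_*$. ∎

## D Helper Lemmas

**Lemma 9 (A circle with a lower bound).** *For every $C_0\ge1$ there are $\kappa_0,\nu,C_1>0$ with the following property. Let $f$ be holomorphic on $\mathcal S'$, with $|f|\le C_0$ and $|f(1)|\ge1/C_0$. For every $0<\kappa\le\kappa_0$ there is $\kappa'\in[\kappa/2,\kappa]$ such that $|f(s)|\ge\kappa^\nu/C_1$ whenever $|s|=\kappa'$.*

*Proof.* By Montel's theorem, these functions form a compact family, and it does not contain the zero function. For a member $f_0$, choose a disc around $0$ of radius less than one, with closure in $\mathcal S'$ and no zero of $f_0$ on its boundary. By Rouché's theorem, all $f$ near $f_0$ have the same number of zeros in this disc. Write $f=g\prod_j(s-s_j)$, where $g$ has no zeros there. The minimum principle bounds $|g|$ from below, uniformly for $f$ near $f_0$.

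A finite subcover gives a common radius $\kappa_0$, a bound $\nu$ on the number of factors, and a common lower bound on $|g|$. Now choose $\kappa'\in[\kappa/2,\kappa]$ at distance at least $\kappa/(4\nu+4)$ from every $|s_j|$. ∎

**Lemma 10 (Entrywise products; see Horn and Johnson, 1991, Chapter 5).** *If the rows of $Q$ have Euclidean norm at most $r_1$ and the columns of $X$ have Euclidean norm at most $r_2$, then $\|Q\circ X\|_2\le r_1r_2$.*

*Proof.* For unit vectors $x$ and $y$,
$$\Big|\sum_{l,j}x_lQ_{lj}X_{lj}y_j\Big|\le\Big(\sum_{l,j}|x_lQ_{lj}|^2\Big)^{1/2}\Big(\sum_{l,j}|X_{lj}y_j|^2\Big)^{1/2}\le r_1r_2.\qquad∎$$

The next lemma uses the averaging over roots of unity of Aron and Globevnik (1989).

**Lemma 11 (Disjoint blocks have summable influence).** *Let $g$ be holomorphic near the closed polydisc $\|t\|_\infty\le\kappa$, with $|g|\le C_0$ there. Let $I_1,\dots,I_J$ partition the coordinates, and let $t_{I_j}$ denote $t$ with the coordinates outside $I_j$ set to zero. Then*
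$$\sum_{j=1}^J\ \sup_{\|t\|_\infty\le\kappa/2}|g(t_{I_j})-g(0)|\le C_0.$$

*Proof.* Let $g_r$ be the homogeneous part of $g$ of degree $r\ge1$. By Cauchy's estimate, $|g_r|\le C_0$ on the polydisc. Multiply each block by an independent uniform $r$th root of unity, and take the expectation. Only monomials supported in a single block survive, so $|\sum_jg_r(t_{I_j})|\le C_0$.

Each block can be chosen separately to maximize the modulus of its term, and then rotated to make that term nonnegative. Hence $\sum_j\sup_{\|t\|_\infty\le\kappa}|g_r(t_{I_j})|\le C_0$. Halving the radius multiplies this sum by $2^{-r}$. Summing over $r\ge1$ proves the claim. ∎

## E External Lemmas

Both facts are classical; see Chirka (1989, Chapter 1).

**Lemma 12 (Compact analytic sets).** *If the common zero set of finitely many holomorphic functions on an open subset of $\mathbb C^c$ is compact, then it is finite.*

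**Lemma 13 (Fewer equations than unknowns).** *The common zero set of $r<c$ holomorphic functions on an open subset of $\mathbb C^c$ has no isolated points.*
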